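# Exact and fast computation of high breakdown regression without sacrificing invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo (2020) (Z20) proposed replacing the projection regression depth median by depth weighted averages of elemental fits, and left their robustness open. Like the standard algorithms for high breakdown regression, these averages rely on randomly drawn subsets. The known deterministic alternatives depend on the order of the data, give up equivariance or a breakdown guarantee, or cost a power of the sample size $n$ that grows with the dimension $p$.

This article shows that none of these sacrifices is needed. It constructs a deterministic estimator that is permutation invariant and regression, scale and affine equivariant. At every sample in general position it is continuous and has the largest possible finite sample breakdown point. It is computed exactly in $C_p\,n^3\log^3n$ arithmetic operations. Under any fraction $\varepsilon$ of outliers bounded away from $1/2$, its error has the optimal order $\sqrt{p/n}+\varepsilon$, with essentially the bias constant known for the exact projection estimator. A tuning constant makes it fully efficient.

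A variant, not claimed to be continuous, runs in nearly linear time for continuously distributed carriers, whatever the outliers. The construction also applies to multivariate location and scatter.

## 1 Introduction

Projection regression depth (PRD) was introduced in Zuo (2018). Its median is a version of the P-estimator of Maronna and Yohai (1993) (MY93). The median is highly robust but expensive. Z20 therefore generated candidates from random $p$-subsets of the data, ranked them by depth, and averaged the deepest ones. The resulting estimators were expected to have a high breakdown point, but this was not proved. Z20 also insisted that exact computation should not be bought at the price of invariance.

Behind both concerns lies one question. *Can a fully equivariant regression estimator with the maximal breakdown point and the accuracy of the PRD median be computed exactly, in time whose exponent in $n$ does not depend on $p$?* The existing approaches each miss a requirement.

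- Exact optimization and the enumeration of all $p$-subsets have exponents that grow with $p$ (Rousseeuw and Bassett (1991), Erickson et al. (2006), Meng et al. (2026)).
- Random subsampling, including recent accelerations (Christidis and Salibian-Barrera (2026)), depends on a seed and resists outliers only with some probability. The best of a fixed number of elemental fits is not even consistent (Hawkins and Olive (2002)).
- The resampling design of Rousseeuw (1993) guarantees the maximal breakdown point with linearly many subsets, but its output changes when the observations are reordered. So do the deterministic samples of Bagchi et al. (2007). Lattice canonical forms (Arvind and Rattan (2016)) can remove order dependence, but they require rational data and are discontinuous.
- The deterministic starts of Hubert et al. (2012) are not exactly affine equivariant. For those of Peña and Yohai (1999), I know of no general breakdown guarantee.

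This article answers the question affirmatively. The first contribution is an invariant and continuous rule for choosing the elemental subsets. If all leverages were distinct, one could sort by leverage and apply Rousseeuw's design. That rule fails at ties and jumps near them, and in symmetric samples all leverages tie. We sort instead by *rows of the hat matrix*. A row is an affine function of the carriers, so at most $p-1$ points in general position can tie in it, however the outliers are placed.

The second contribution is a refinement, driven by projection regression depth, that reaches the optimal error after logarithmically many rounds.

Section 2 gives the definitions. Section 3 constructs the estimator and proves the main results, Theorems 3.1 and 3.2. Section 4 gives examples of the constraints that invariance and robustness impose. Section 5 treats the nearly linear variant and location and scatter. Section 6 concludes.

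Throughout, the model is
$$y=w'\beta_0+e,\qquad w=(1,x')'\in\mathbb R^p,\quad p\ge2 .$$
A sample $Z=\{(x_i,y_i)\}$ has size $n\ge 2p$, and its $w_i$ span $\mathbb R^p$. Cost is the number of arithmetic operations and comparisons.

## 2 Projection regression depth and depth weighted averages

Observations are in *general position* if any $p$ of their $w_i$ are linearly independent. A $p$-subset $J$ is *elemental* if the matrix $W_J$ with rows $w_i'$, $i\in J$, is nonsingular. Its exact fit is denoted by $\beta_J$. For $c\in\mathbb R^J$, let $v_{J,c}$ solve $w_i'v=c_i$, $i\in J$.

An estimator $T$ is *fully equivariant* if it ignores the order of the observations and, under
$$(w_i,y_i)\mapsto(Hw_i,\ ay_i+w_i'\gamma),$$
becomes $(H')^{-1}(aT+\gamma)$. Here $a\ne0$, and $H$ represents a nonsingular affine map of the carriers.

The *breakdown point* is the least fraction of observations whose replacement can make $T$ unbounded. For regression equivariant estimators it is at most
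$$\big(\lfloor (n-p)/2\rfloor+1\big)/n \tag{1}$$
(Rousseeuw and Leroy (1987), Chapter 3, Theorem 4).

Put $h=\lceil (n+p)/2\rceil$ and $r_i(\beta)=y_i-w_i'\beta$. Let $Q(\beta)$ be the $h$th smallest of the $|r_i(\beta)|$, and $S(v)$ the $h$th smallest of the $|w_i'v|$.

In Z20, the unfitness of $\beta$ along a unit vector $v$ is $|\mathrm{Med}_i\{r_i(\beta)/w_i'v\}|$ divided by a scale of $y$. We use the normalization of MY93, which multiplies instead by a scale of $w'v$ and is unaffected by linear changes of the carriers. We also truncate twice, for continuity:
$$M(\beta,v)=\mathrm{Med}_i\ \frac{r_i(\beta)\,w_i'v}{\max\{(w_i'v)^2,\ S(v)^2/n^2\}},\qquad \mathrm{UF}(\beta;v)=S(v)\min\{|M(\beta,v)|,1\}.$$
Set $\mathrm{UF}=0$ if $S(v)=0$. The $i$th term in $M$ is the ordinary ratio unless $|w_i'v|<S(v)/n$. For samples in general position, $S(v)$ vanishes only at $v=0$, and UF is jointly continuous in $(Z,\beta,v)$.

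A *pool* is a finite family of triples $(\theta_\nu,\alpha_\nu,\Gamma_\nu)$, each consisting of a candidate, an *activity* in $[0,1]$ and a nonnegative *criterion*. A candidate is *active* if $\alpha_\nu>0$ and *fully active* if $\alpha_\nu=1$. If some candidate is active, define
$$\Gamma^*=\min_{\alpha_\nu>0}\frac{\Gamma_\nu}{\alpha_\nu},\qquad \omega_\nu=\Big\{\Big(1+\frac1n\Big)\alpha_\nu-\frac{\Gamma_\nu}{\Gamma^*}\Big\}_+,\qquad \mathrm{Ave}=\frac{\sum\omega_\nu\theta_\nu}{\sum\omega_\nu},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. This is the counterpart of the weighted estimator $\beta^*_{PRD3}$ of Z20. Candidates with $\omega_\nu>0$ are *retained*.

**Proposition 2.1.** Ave is well defined. If $\theta_\nu$ is retained and $\theta_\mu$ is fully active, then $\Gamma_\nu\le(1+1/n)\Gamma_\mu$. Moreover, Ave is continuous at every pool whose criteria are all positive.

**Proof.** A minimizer of $\Gamma_\nu/\alpha_\nu$ has positive weight. A retained candidate has $\Gamma_\nu\le(1+1/n)\Gamma^*$, and $\Gamma^*\le\Gamma_\mu$. For positive criteria, $1/\Gamma^*=\max_\nu\alpha_\nu/\Gamma_\nu$ is continuous. ∎

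## 3 Computational problems

### 3.1 Invariant choice of the elemental subsets

Let $V=\sum_i(x_i-\bar x)(x_i-\bar x)'$, and define
$$\varphi_j(x)=(x_j-\bar x)'V^{-1}(x-\bar x),\qquad \ell_j=\varphi_j(x_j),\qquad \pi_j=\big\{\ell_j-(1-n^{-2})\max_i\ell_i\big\}_+ .$$
Up to the constant $1/n$, the values $\varphi_j(x_i)$ form a row of the hat matrix, and $\ell_j$ is the leverage. All these numbers are affine invariant.

Call $j$ a *pivot* if $\pi_j>0$, and let $K\le n$ be the number of pivots. For a pivot, $\ell_j>0$, so $\varphi_j$ is not constant.

Fix an integer $k\ge1$. Any nonconstant affine function $\varphi$ gives a *design* in three steps.

**Ties.** Give observation $i$ the score $s_i=\varphi(x_i)$. Set aside every class of $2p$ or more observations with equal scores. These observations still enter $Q$, $S$ and $M$. Let $s_{(1)}\le\dots\le s_{(n')}$ be the remaining scores.

**Blocks.** Divide the ranks into consecutive blocks of length $2p$, the last possibly shorter. For block $t$, let $\mu_t$ be the trapezoidal function with knots
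$$s_{(2pt-4p+1)}<s_{(2pt-2p+1)}\le s_{(2pt)}<s_{(2pt+2p)} .$$
It equals $1$ between the inner knots and $0$ outside the outer knots. If an outer rank is not in $\{1,\dots,n'\}$, let $\mu_t$ stay equal to $1$ on that side. The strict inequalities hold because the large tie classes were removed.

The *membership* of a remaining observation $i$ in block $t$ is $\mu_t(s_i)$. Observations set aside have membership $0$. Fewer than $6p$ observations have positive membership in a block. Those ranked in the block have membership $1$, however ties are ranked.

**Groups.** Let $q^2$ be the least positive square not smaller than the number of blocks. Place the blocks, in order, on the vertices of $\mathbb Z_q^2$, and leave the other vertices empty. Equip $\mathbb Z_q^2$ with the Margulis–Gabber–Galil graph. This is an explicit 8-regular multigraph whose second eigenvalue is at most $5\sqrt2$ (Hoory et al. (2006), Theorem 8.2).

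The *group* of a vertex $u$ consists of the blocks within distance $k$ of $u$. There are at most $4n$ groups. The activity of an elemental subset $J$ in group $u$ is
$$\alpha_u(J)=\min_{i\in J}\ \max_{t\text{ in group }u}\ (\text{membership of } i \text{ in block } t).$$

**Proposition 3.1.** Let $G$ be a set of at least $h$ observations in general position. The other observations are arbitrary.

(i) A group has at most $(17\cdot 9^k)^p$ active subsets. If the whole sample is in general position, the activities are continuous at $(Z,\varphi)$.

(ii) Some $J\subset G$ is fully active in some group.

(iii) Fix any linear coordinates on $\mathbb R^p$ and numbers $a,\delta,R>0$. Let $G_0\subset G$ satisfy $\|w_i\|_\infty\le R$ for $i\in G_0$. Suppose that for every unit vector $v$, at least $n-|G|+an$ members of $G_0$ satisfy $|w_i'v|\ge\delta$. Put
$$N=\big\lceil4p^{1+p/2}(R/\delta)^p\big\rceil^p .$$
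Then all but a fraction $16p^2N\,0.95^{2k}/a$ of the groups have a fully active $J\subset G_0$ with $|\det W_J|\ge\delta^p/2$.

**Proof.** (i) A group has at most $9^k$ blocks, and $\binom{6p9^k}{p}\le(17\cdot9^k)^p$.

Observations with equal scores satisfy a common equation $w_i'v=0$ with $v\neq0$. Hence *a tie class contains at most $p-1$ members of any set in general position*. Near a sample in general position, therefore, nothing is set aside. The knots are continuous order statistics, and the sloping sides of the trapezoids have positive width. This gives continuity.

(ii) Define the margin of a set of observations as its number of members in $G$ minus its number outside $G$. The sample has margin at least $2h-n\ge p$. Each class set aside has negative margin, so the remaining observations have margin at least $p$.

Suppose each block had at most $p-1$ members of $G$. Then full blocks would have negative margin and a shorter last block would have margin at most $p-1$, a contradiction. So some block has $p$ members of $G$, and they form the required subset. This pigeonhole step is that of Rousseeuw (1993).

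(iii) Since the classes set aside have negative margin, they contain at most $n-|G|$ members of $G$. Remove these from $G_0$. For each unit $v$, at least $an$ remaining members satisfy $|w_i'v|\ge\delta$.

Partition $[-R,R]^p$ into $N$ equal cubes. By Hadamard's inequality, moving each of $p$ rows within its cube changes their determinant by at most $\delta^p/2$. Call a cube *heavy* if it contains at least $an/(2N)$ remaining members of $G_0$. The other cubes together contain fewer than $an/2$. Thus, for each unit $v$, some member of a heavy cube has $|w_i'v|\ge\delta$.

Choose $p$ such points successively, each time taking $v$ orthogonal to the earlier ones. Their determinant is at least $\delta^p$ in absolute value. We obtain $p$ heavy cubes such that any choice of one point from each has determinant at least $\delta^p/2$ in absolute value.

The members of $G_0$ in one heavy cube occupy at least $an/(4pN)$ blocks. These form a set of vertices of density $\sigma\ge a/(16pN)$. Let $\sigma'$ be the density of the vertices at distance more than $k$ from this set. The lazy random walk on the graph has its nontrivial eigenvalues in $[0,0.95]$, and it cannot join the two sets in $k$ steps. Hence
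$$0\ge\sigma\sigma'-0.95^k\sqrt{\sigma\sigma'},\qquad\text{so}\qquad \sigma'\le0.95^{2k}/\sigma .$$
A union bound over the $p$ cubes completes the proof. ∎

### 3.2 Exact computation of the estimator

The tuning constants are $k\ge1$ and $\tau\in[0,1]$. Put $L=k+\lceil\log_2n\rceil$, and let $\hat\beta_{LS}$ be the least squares estimator.

**Pseudocode.** For each pivot $j$, carry out (A)–(E).

**(A)** Build the design from $\varphi_j$. If no subset is active, set $T_j=\hat\beta_{LS}$ and go to the next pivot.

**(B)** Let $\mathcal P_0$ be the pool of all triples $(\beta_J,\alpha_u(J),Q(\beta_J))$. Set $\beta=\mathrm{Ave}(\mathcal P_0)$.

**(C)** Repeat the following $L$ times.

1. For each group $u$, form a pool. It contains $\beta$ with activity $1$ and, with activity $\alpha_u(J)$, the candidates
$$\beta+2^{-l}Q(\beta)\,v_{J,c},\qquad l=0,\dots,L,\quad c\in\{-2^k,\dots,2^k\}^J .$$
2. Give each candidate $\theta_\nu$ the criterion
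$$\Gamma_\nu=\max_\mu\ \alpha_\mu\,\mathrm{UF}(\theta_\nu;\ \theta_\mu-\theta_\nu)+Q(\theta_\nu)/n,$$
where the maximum runs over the same pool.
3. Replace $\beta$ by the mean, over all groups, of the Ave of these pools.

**(D)** Let $v=\hat\beta_{LS}-\beta$. If $S(v)>0$, replace $\beta$ by $\beta+\min\{1,\tau Q(\beta)/S(v)\}\,v$.

**(E)** Add the triple $(\beta,1,Q(\beta)/n)$ to $\mathcal P_0$. Let $T_j$ be the Ave of the enlarged pool.

**Output** $T=\sum_j\pi_jT_j\big/\sum_j\pi_j$.

Inactive candidates have no effect and are never generated.

**Theorem 3.1.** For every $k\ge1$ and $\tau\in[0,1]$:

(i) $T$ is fully equivariant.

(ii) $T$ is computed exactly in $2^{O(kp)}Kn^2\log^3n$ operations, where $K\le n$.

(iii) At every sample in general position, the breakdown point of $T$ equals the upper bound (1).

(iv) $T$ is continuous at every sample in general position.

**Proof.** (i) Pivot weights and memberships depend only on invariant scores and their order statistics. The grid of vectors $c$ is unchanged by permutations and by $c\mapsto-c$. So, by induction along the steps, the candidates transform as regression coefficients, their activities are unchanged, and all criteria are multiplied by $|a|$. The weights in Ave and the multiplier in (D) are therefore unchanged.

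(ii) By Proposition 3.1(i), each pool in (C) has $2^{O(kp)}\log n$ active candidates. With linear time selection, one evaluation of UF or $Q$ costs $O(np)$. There are at most $4n$ groups, $L$ rounds and $K$ pivots. This gives the bound, and the other steps cost less.

(iii) Replace $m\le\lfloor(n-p)/2\rfloor$ observations, and let $G$ be the set of untouched ones. Then $|G|\ge h$ and $h-m\ge p$. The constants below depend only on the original sample.

By general position, there is $\delta>0$ such that $\max_{i\in J}|w_i'v|\ge\delta\|v\|$ for every $v$ and every original $p$-subset $J$. Among the $h$ smallest absolute residuals of any $\theta$, at least $p$ belong to $G$. Hence
$$\delta\|\theta\|\le Q(\theta)+\max_{i\in G}|y_i| . \tag{2}$$

For each pivot, Proposition 3.1(ii) gives a fully active $J\subset G$. It satisfies $Q(\beta_J)\le\max_{i\in G}|r_i(\beta_J)|\le C$. By Proposition 2.1, every candidate $\theta$ retained in (E) has
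$$Q(\theta)\le(n+1)\,Q(\beta_J). \tag{3}$$
By (2), these candidates are uniformly bounded. So are their convex combinations $T_j$ and $T$.

(iv) Near $Z$, every pivot has leverage bounded away from zero, and the fallback in (A) is not used. Suppose first that $Q(\theta)>0$ for all $\theta$. Then all criteria are positive, and each step is continuous by Propositions 2.1 and 3.1(i). Step (D) is continuous at $v=0$ because its move is no longer than $v$. The $\pi_j$ are also continuous.

Suppose instead that $Q(\beta^*)=0$, and let $G$ index $h$ observations fitted exactly by $\beta^*$. For each sample near $Z$ and each pivot, Proposition 3.1(ii) gives a fully active $J\subset G$. As the sample tends to $Z$, we have $\beta_J\to\beta^*$ and $Q(\beta_J)\to0$. By (3), $Q(\theta)\to0$ uniformly over the retained candidates. Any $h$ indices include $p$ members of $G$, so general position forces these candidates to tend to $\beta^*$. The same argument gives $T(Z)=\beta^*$. ∎

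**Remarks 3.1.**

(I) If the largest leverage exceeds the next by the factor $(1-n^{-2})^{-1}$, then $K=1$ and the cost is nearly quadratic.

(II) Directions joining two candidates appear in Z20. Selection by pairwise comparisons is also the principle of Birgé (2006) and Lugosi and Mendelson (2019). Weighted averaging over canonical choices, as a means of preserving continuity, is studied by Dym et al. (2024). Step (D) is a form of cross-checking (He and Wang (1996)).

### 3.3 Accuracy under contamination

Let $n-m$ *good* observations be independent draws from the model. The other $m$ observations are arbitrary and may depend on the good ones. Put $\varepsilon=m/n$.

Measure error in any norm $\|v\|=(v'\Sigma v)^{1/2}$ with $\Sigma$ positive definite. The estimator does not know $\Sigma$. Assume:

**(A1)** For some $A$, all unit $v$ and all $t>0$, we have $P(|w'v|\le t)\le At$ and $E|w'v|\le A$.

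**(A2)** The error $e$ is independent of $x$. Its distribution $F$ has a positive, continuous, symmetric density $f$ that is nonincreasing on $[0,\infty)$.

For normal carriers and $\Sigma=Eww'$, (A1) holds with an absolute constant $A$. Define
$$\kappa(\varepsilon)=\frac1{2(1-\varepsilon)},\qquad G_v(t)=E\,F(t|w'v|),\qquad b(\varepsilon)=\sup_{\|v\|=1}G_v^{-1}(\kappa(\varepsilon)).$$

The quantity $b(\varepsilon)$ is the classical lower bound on the asymptotic maximum bias of any estimator (MY93, He and Simpson (1993)). Indeed, if $G_v(t)=\kappa(\varepsilon)$, the maximum of the model densities at $\beta_0\pm tv$ integrates to $1/(1-\varepsilon)$. Their contamination neighborhoods therefore intersect.

Fix $0<\eta<\bar\varepsilon<1/2$, and write $\bar\kappa=\kappa(\bar\varepsilon)$. Let $d_+$ be the supremum, over unit $v$, of the $\bar\kappa$-quantile of $|w'v|$. Let $d_-$ be the infimum of its $(1-\bar\kappa)$-quantile. By (A1),
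$$(1-\bar\kappa)/A\le d_-\le d_+\le A/(1-\bar\kappa).$$

**Theorem 3.2.** Assume (A1)–(A2). There is a constant $C$, depending only on $A,F,\bar\varepsilon,\eta$, with the following property. If $z>0$, $\varepsilon\le\bar\varepsilon-\eta$, $n\ge C(p+z)$ and $k\ge Cp^3$, then with probability at least $1-\exp(-z)$,
$$\|T-\beta_0\|\le(1+\eta)\Big(1+\frac{d_+}{d_-}\Big)b(\varepsilon)+C\sqrt{\frac{p+z}n}+C\tau , \tag{4}$$
simultaneously for all choices of the outliers. Moreover, $b(\varepsilon)\le C\varepsilon$.

Suppose in addition that $p$ is fixed, $m=0$, $x$ and $e$ have finite second moments, and $\sqrt n\,\tau\to\infty$. Then $P(T=\hat\beta_{LS})\to1$.

By equivariance, take $\beta_0=0$. Use linear coordinates in which $\Sigma=I$. This does not affect the algorithm, which uses only scores, residuals and the values $w_i'v$. Below, $c,C,C_1,\ldots$ are positive constants depending only on $A,F,\bar\varepsilon,\eta$. Put $\Delta=\sqrt{(p+z)/n}$, which we may assume to be small.

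**Lemma 3.1.** There are $R\le Cp$ and $\delta\ge c$ such that the following hold with probability at least $1-\exp(-z)$, for all outliers, all $\theta$ and all $v\ne0$.

(a) $d_-\|v\|\le S(v)\le d_+\|v\|$.

(b) $c(1+\|\theta\|)\le Q(\theta)\le C(1+\|\theta\|)$.

(c) For $s\in\{0,1\}$, with $b_n=b(\varepsilon)+C\Delta$,
$$\|v\|\,|M(\theta-sv,v)-s|\le b_n+C\|\theta\| .$$

(d) At least $h$ good observations lie in the box $\mathcal B=\{\|w\|_\infty\le R,\ |y|\le R\}$ and satisfy $|w_i'v|\ge\delta\|v\|$.

**Proof.** Take $\|v\|=1$. Every event used below is a Boolean combination of boundedly many halfspaces and the fixed set $\mathcal B$. These events form a class of VC dimension $O(p)$. By the VC inequality, with the stated probability, their frequencies among the good observations all differ from their probabilities by at most $C\Delta$.

Since $(n-m)\bar\kappa\ge(1+\eta)n/2$, we obtain the following principle.

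> **(P)** Each such event of probability at least $\bar\kappa$ holds for at least $h$ good observations.

Note that $h>n-h$. Applying (P) to $\{|w'v|\le d_+\}$ and $\{|w'v|\ge d_-\}$ gives (a). Since $E\|w\|_\infty\le Ap$, (A1) and (P) give (d).

Markov's inequality and (P) give the upper bound in (b). For the lower bound, it suffices to show that
$$P\{|e-w'\theta|<c(1+\|\theta\|)\}\le1-\bar\kappa .$$
This probability is at most $2f(0)c(1+\|\theta\|)$. For any $t>0$ it is also at most
$$P(|e|>t)+A\{t+c(1+\|\theta\|)\}/\|\theta\| .$$
Choose $t$ large, use the second bound for large $\|\theta\|$ and the first otherwise, and then choose $c$ small.

For (c), observe that $r_i(\theta-sv)/w_i'v=r_i(\theta)/w_i'v+s$. By (a) and the symmetry $v\mapsto-v$, it suffices to find more than $n/2$ observations with
$$|w_i'v|\ge d_+/n\quad\text{and}\quad r_i(\theta)/w_i'v\le b(\varepsilon)+C(\|\theta\|+\Delta). \tag{5}$$

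By (A1), $b(\bar\varepsilon)\le C$, and $|w'v|\in[1/(4A),4A]$ with probability at least $1/2$. Hence $G_v'\ge c$ on $[0,b(\bar\varepsilon)+1]$. In particular, $b(\varepsilon)\le C\varepsilon$. By (A2), for $t\ge0$,
$$P\{(e-w'\theta)/w'v\le t\}\ge E\,F(t|w'v|-|w'\theta|)\ge G_v(t)-Af(0)\|\theta\| .$$

Suppose that $C_1(\|\theta\|+\Delta)\le1$, and take $t=b(\varepsilon)+C_1(\|\theta\|+\Delta)$. The fraction of good observations with $|w_i'v|\ge d_+/n$ and ratio at most $t$ is at least
$$\kappa(\varepsilon)+cC_1(\|\theta\|+\Delta)-Af(0)\|\theta\|-Ad_+/n-C\Delta .$$
For large $C_1$ this exceeds $\kappa(\varepsilon)$. Since $(n-m)\kappa(\varepsilon)=n/2$, we obtain (5).

Suppose instead that $C_1(\|\theta\|+\Delta)>1$. By (P), at least $h$ observations satisfy both $|w_i'v|\ge c$ and $|r_i(\theta)|\le C(1+\|\theta\|)$. For these, (5) holds after enlarging its constant. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma 3.1. By (A1), the good observations are almost surely in general position. It suffices to treat each $T_j$.

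*Step 1: most groups contain a well conditioned subset.* Let $G$ be the set of good observations and $G_0$ those in $\mathcal B$. By (d), Proposition 3.1(iii) applies with $a=1/2-\bar\varepsilon$ and $\log N\le Cp^3$. Hence all but a fraction
$$\phi\le\exp(Cp^3)\,0.95^{2k}$$
of the groups have a fully active $J$ that lies in $\mathcal B$ and satisfies $|\det W_J|\ge\delta^p/2$. Call these groups *regular*.

For such a $J$, we have $\|W_J\|\le pR$ and $\|W_J^{-1}\|\le2(pR)^{p-1}\delta^{-p}$. Thus, for some $\Lambda\le\exp(Cp^2)$,
$$\Lambda^{-1}\|v\|\le\max_{i\in J}|w_i'v|\le\Lambda\|v\|\quad\text{for all } v. \tag{6}$$
In particular, $\|\beta_J\|\le\Lambda R$. By (b) and Proposition 2.1, the start in (B) has norm at most $C\Lambda R\le2^k$.

*Step 2: the average is nearly as good as any fully active candidate.* Let $\theta^\circ$ be fully active in a pool of (C). By (a), (b) and (c) with $s=0$, its criterion is at most
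$$d_+b_n+C(\|\theta^\circ\|+1/n).$$
For any other candidate $\theta$, apply (c) at $\theta^\circ$ with $s=1$ and $v=\theta^\circ-\theta$. The criterion of $\theta$ is at least
$$\mathrm{UF}(\theta;\theta^\circ-\theta)\ge d_-\big(\|\theta^\circ-\theta\|-b_n-C\|\theta^\circ\|\big).$$
Proposition 2.1 now bounds every retained candidate. By convexity,
$$\|\mathrm{Ave}\|\le B+C_2(\|\theta^\circ\|+1/n),\qquad B=(1+d_+/d_-)\,b_n . \tag{7}$$

*Step 3: a regular group has a candidate much better than $\beta$.* Take $J$ as in Step 1. Let $\sigma$ be the smallest of the numbers $2^{-l}Q(\beta)$, $0\le l\le L$, that satisfies $2^k\sigma\ge\Lambda\|\beta\|$. One exists by (b), because $2^kc\ge\Lambda$. By minimality,
$$\sigma\le\max\{2^{1-k}\Lambda\|\beta\|,\ 2^{-L}Q(\beta)\}.$$

Round $-w_i'\beta/\sigma$ to a nearest integer $c_i$, for $i\in J$. By (6), $|c_i|\le2^k$. So $\theta^\circ=\beta+\sigma v_{J,c}$ is a fully active candidate. Again by (6), and then by (b),
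$$\|\theta^\circ\|\le\Lambda\sigma\le\vartheta\|\beta\|+1/n,\qquad \vartheta=C\Lambda^22^{-k}.$$

*Step 4: contraction.* Use (7) with this candidate in the regular groups, and with $\theta^\circ=\beta$ in the others. One round replaces $\beta$ by a vector of norm at most
$$B+2C_2/n+C_2(\vartheta+\phi)\|\beta\| .$$
For $k\ge Cp^3$ with $C$ large, $C_2(\vartheta+\phi)\le\eta/(1+\eta)\le1/2$. After $L$ rounds,
$$\|\beta\|\le(1+\eta)(B+2C_2/n)+2^{k-L},\qquad 2^{k-L}\le1/n. \tag{8}$$

*Step 5: the last two operations.* By (a) and (b), step (D) moves $\beta$ by at most $C\tau$. In (E), the criterion of $\beta$ is then at most $C/n$, while every elemental fit has criterion at least $c$. So only $\beta$ is retained. This proves (4).

Under the additional assumptions, (8) and the root-$n$ consistency of least squares give $S(\hat\beta_{LS}-\beta)=O_P(n^{-1/2})$ before step (D), uniformly over the pivots. Since $Q(\beta)\ge c$, that step returns $\hat\beta_{LS}$ with probability tending to one. ∎

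**Remarks 3.2.**

(I) Apart from the factor $1+\eta$, the first term of (4) has the form of the bound in MY93 for the *exact* P-estimator. For normal carriers it does not depend on $p$. With $\tau=0$, (4) gives the minimax order $\sqrt{p/n}+\varepsilon$ (Gao (2020)).

(II) No unknown constant is needed for asymptotic tuning. Take $k=\max\{1,\lceil p^{-1}\log\log n\rceil\}$ and $\tau=n^{-1/2}\log n$. The cost is $2^{O(p)}Kn^2(\log n)^{O(1)}$, and Theorem 3.1 holds for every $n$. For fixed $p$, the bias bound and full efficiency at normal errors both hold as $n\to\infty$.

## 4 Examples

**Example 4.1 (selecting one elemental fit cannot work).** Let $p=3$ and let $n\ge6$ be even. Take the $x_i$ to be the successive vertices of a regular polygon centered at the origin, with $y_i=(-1)^i$. The sample is in general position, and all leverages are equal.

Rotating by $2\pi/n$ and changing the sign of $y$ maps the sample to itself. The only fit fixed by this map is $0$, so every fully equivariant estimator returns $0$. But $0$ is not an elemental fit. Hence no rule returning a single elemental fit, such as $\beta^*_{PRD1}$ of Z20, is fully equivariant.

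**Example 4.2 (symmetry can force many subsets).** Let $p=2d+1$. Place regular $(n/d)$-gons, centered at the origin, in $d$ orthogonal planes, and let all responses be zero. Independent rotations of the polygons give $(n/d)^d$ symmetries.

An affine map is determined by the images of an affine basis, so at most $p!$ symmetries fix a given elemental subset. Every nonempty invariant family of elemental subsets therefore has at least $(n/d)^d/p!$ members.

Closing an arbitrary design under the symmetries of the sample would thus restore an exponent growing with $p$. Proposition 3.1 shows that small invariant families do exist as soon as $h$ observations are in general position.

**Example 4.3 (how many subsets are necessary).** Let $n\ge2p^2$. Suppose a family of $N$ $p$-subsets, chosen from the carriers alone, always contains an uncontaminated member when at most $(n-p)/2$ responses are changed.

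Mark each index with probability $1/2-1/(2p)$, and then mark one index in each subset that was missed. The marked set meets every subset, so its size exceeds $(n-p)/2$. Its expected size is at most $n/2-n/(2p)+3N2^{-p}$. This standard deletion argument gives
$$N>2^pn/(12p).$$
For $k=1$, the design has $2^{O(p)}n$ active subsets per pivot. This is optimal up to the base of the exponential.

## 5 Other estimators induced from the design

### 5.1 A nearly linear variant

We use the following case of Matoušek's (1995) deterministic construction of nets. Given a list of $n$ points in $\mathbb R^{p+1}$, one can compute, in $C_pn$ operations, a sublist of size at most $C_p$ that meets every intersection of at most $2p+3$ halfspaces containing at least $n/8$ entries of the list. Here and below, $C_p$ depends only on $p$.

Define $T^\circ$ by two changes to the pseudocode.

**Pivots.** Among the classes of observations with equal positive leverage, take one of smallest size, breaking ties in favor of the larger leverage. Its $K^\circ$ members are the pivots, and they receive equal weights.

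**Groups.** For each pivot, find the first block in which some elemental subset has all memberships positive. If there is none, use least squares. For every ordering of every such subset $J$ in that block, and for both signs, form the list
$$\Big((W_J')^{-1}w_i,\ \ \pm r_i(\beta_J)\big/\max_l|r_l(\beta_J)|\Big),\qquad i=1,\dots,n,$$
with $0/0=0$. Sort it lexicographically and compute its net.

Let $\mathcal N$ be the set of distinct observations appearing in any of these nets. Use a single group, in which all elemental subsets of $\mathcal N$ are fully active.

**Theorem 5.1.** The estimator $T^\circ$ is fully equivariant, attains the bound (1) at every sample in general position, and satisfies Theorem 3.2. It is computed exactly in
$$C_p\,2^{O(kp)}K^\circ\,n\log^3n$$
operations. Always $K^\circ\le n$. If at least $h$ carriers are independent draws from a density, then almost surely $K^\circ<p(p+1)$, whatever the other observations are.

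**Proof.** The collection of sorted lists is unchanged by permutations and transformations of the sample. Equal entries within a list represent equal observations. So $\mathcal N$ transforms with the sample, and equivariance follows as in Theorem 3.1. There are at most $2(6p)^p$ lists per pivot, so $|\mathcal N|\le C_p$. Since only one group is used, the cost bound follows.

Suppose that for every unit $v$, at least $n/4$ observations lie in a box $\mathcal B$ and satisfy $|w_i'v|\ge\delta$. One of the two sets $\mathcal B\cap\{\pm w'v\ge\delta\}$ then contains at least $n/8$ observations. Each list is an invertible linear image of the points $(w_i,y_i)$, so $\mathcal N$ meets that set. Choosing $v$ orthogonal to the earlier points at each stage, we obtain $J\subset\mathcal N$ that lies in $\mathcal B$ and has $|\det W_J|\ge\delta^p$.

For the breakdown point, let $\mathcal B$ contain the original sample and take $\delta$ as in (2). For each unit $v$, at least $h-p+1>n/4$ untouched observations qualify. Thus some fully active $\beta_J$ is uniformly bounded, and (2) and (3) apply. The fallback is excluded by Proposition 3.1(ii).

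For Theorem 3.2, Lemma 3.1(d) supplies the same hypothesis. The single group is regular, and the proof applies with $\phi=0$.

Finally, put $D=p(p+1)/2$, the dimension of the space of polynomials of degree at most two in $x$. Almost surely, no $D$ of the random carriers lie on a common quadric. Level sets of leverage are quadrics, and at most one of these carriers has leverage zero. So there are at least $(h-1)/(D-1)\ge n/\{2(D-1)\}$ classes of positive leverage. The smallest has at most $2(D-1)$ members. ∎

### 5.2 Multivariate location and scatter

Consider points $x_i\in\mathbb R^d$, and put $p=d+1$ and $k=1$. For an elemental $J$, let $t_J$ be its mean. Let $\Sigma_J$ be its covariance matrix multiplied by the $h$th smallest squared Mahalanobis distance that this mean and covariance assign to the sample.

For each pivot of Section 3.1, take the Ave of the triples
$$\big((t_J,\Sigma_J),\ \alpha_u(J),\ \det\Sigma_J\big).$$
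If no subset is active, use the sample mean and covariance. Then average over the pivots with the weights $\pi_j$.

**Theorem 5.2.** The resulting estimator is permutation invariant and affine equivariant, and it is computed exactly in $2^{O(d)}Kn^2$ operations. At every sample in general position it is continuous and has breakdown point $\lfloor(n-d+1)/2\rfloor/n$. This is the upper bound of Davies (1987) for affine equivariant scatter.

**Proof.** An affine map multiplies all criteria by the same positive factor. In general position all criteria are positive. Equivariance, continuity and the cost therefore follow from Propositions 2.1 and 3.1(i).

Replace at most $\lfloor(n-p)/2\rfloor$ points. Every candidate ellipsoid $\{x:(x-t_J)'\Sigma_J^{-1}(x-t_J)\le1\}$ contains $d+1$ original points. It therefore contains a ball whose radius is bounded below in terms of the original sample. So the eigenvalues of all $\Sigma_J$ are bounded away from zero.

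Proposition 3.1(ii) gives an uncontaminated, fully active candidate, and its determinant is bounded. Hence all retained candidates have bounded determinants, and therefore bounded eigenvalues. Their centers are bounded because their ellipsoids contain original points. Convex combinations preserve all these bounds. ∎

## 6 Concluding comments

Depth weighted averaging, which Z20 proposed as a shortcut, yields the maximal breakdown point and the optimal error rate once the subsets are chosen and refined appropriately. It requires no random seed and no loss of equivariance, and the exponent of $n$ does not depend on the dimension.

These are complexity results. The factors depending on $p$ are large, the costs count arithmetic operations rather than bit operations, and no claim is made about speed relative to existing software.

Two questions remain open. The first is whether continuity is compatible with nearly linear time. The second concerns carriers far from general position, where Example 4.2 shows that small invariant families of elemental subsets need not exist.
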